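# A Short Proof of Consistency for Joint Skeleton Estimation of Multiple Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Summary:**

The MPenPC method of Liu, Sun and Liu (2019) estimates the skeletons of several directed acyclic graphs (DAGs) by group exponential regression followed by the PC-stable algorithm. Its main theorem says that the nonconvex regression has a local minimizer that recovers the union of the conditional independence graphs and, under an irrepresentability condition, each individual graph. We give a short proof based on one observation. If a weighted lasso step sends a compact set into its interior, then one of the resulting lasso solutions is a local minimizer. The weighted lasso separates over populations, and the proof needs no fixed point theorem, second-order optimality condition or bound on the curvature of the penalty. We also prove consistency of the PC step. The conclusions and probability rates are those of the original theorems. The regularity conditions are our own formulation, because the supplement containing the original ones was not available to us.

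**Keywords**

Bi-level selection; DAG; Group exponential penalty; Majorization; PC algorithm

## 1. Introduction

Gene expression studies often pool patients from several subtypes of a disease, whose regulatory networks overlap without being equal. For such data, Liu, Sun and Liu (2019) extended the PenPC method of Ha et al. (2016) to several populations. Stage I of their MPenPC method selects neighborhoods jointly with the group exponential (GEL) penalty of Breheny (2015). Stage II prunes the selected graphs by partial correlation tests. Their Theorems 1 and 2 establish the consistency of the two stages.

Several routes lead to selection consistency under a concave penalty. Fan and Lv (2011) solve a nonlinear stationarity equation on the true support and check strict inequalities off the support. They then compare the Gram matrix with the curvature of the penalty to show that the stationary point is a local minimizer. The assumptions of Ha et al. (2016) follow this pattern, and the primal-dual argument of Loh and Wainwright (2017) also has a second-order step. Zhang and Zhang (2012) obtain sign-consistent stationary points under a generalized irrepresentability condition. Fan et al. (2014) give a very short analysis based on the local linear approximation of Zou and Li (2008), in which the oracle estimator is a fixed point.

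The last argument requires the derivative of the penalty to vanish at large arguments. The GEL derivative never vanishes, and it is this remaining derivative that produces zeros inside a selected group. The second-order route meets a different complication. When only the union of the graphs is recovered, the zero pattern inside a selected group is unknown, and the objective is not smooth on the union support.

In this paper, we avoid both difficulties by minimizing the objective over a compact neighborhood of the truth and then taking one weighted lasso step. The step cannot increase the objective, and it lands in the interior of the neighborhood, so it ends at a local minimizer. The descent property is the usual majorization principle (Hunter and Lange, 2004; Zou and Li, 2008), and Breheny (2015) uses the same linearization for computation. The lasso calculations are of the kind used by Meinshausen and Bühlmann (2006), Zhao and Yu (2006) and Wainwright (2009). Our contribution is to let descent and compactness replace the nonconvex part of the analysis.

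One limitation concerns the hypotheses. Liu et al. (2019) give their conditions (C1)–(C8) only in a web supplement that we could not consult. We therefore cannot certify that those conditions imply ours, and our comparison of proofs is with the arguments cited above. To cover both customary formulations, we prove Stage I consistency under conditions on the population covariances and under conditions on the observed design. We also show in what sense our irrepresentability condition is necessary.

Section 2 describes the method and the reduction to the lasso. Section 3 states the conditions and theorems, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Methodology

Sections 2.1 and 2.2 recall the model and the estimator. Section 2.3 gives the lemma on which the proof rests.

### 2.1 Review of Gaussian DAG Models

There are $n$ independent observations of $p\ge2$ variables, and we condition on their population labels. Population $k\in\{1,\dots,K\}$ contributes $n_k$ observations from $N(\mu^{(k)},\Sigma^{(k)})$, with precision matrix $\Omega^{(k)}$. This distribution is generated by a DAG $\mathcal D^{(k)}$: each $X_j$ is an affine function of its parents $X_{\mathrm{pa}_j}$ plus a Gaussian error, and the errors are independent. The *skeleton* is the DAG with its directions ignored.

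The conditional independence graph $\mathcal G^{(k)}$ and the union $\mathcal G^\cup=\bigcup_k\mathcal G^{(k)}$ have neighborhoods

$$A_j^{(k)}=\{l\ne j:\Omega^{(k)}_{jl}\ne0\},\qquad A_j=\bigcup_kA_j^{(k)}.$$

In population $k$, the regression of $X_j$ on the other variables has coefficients $\gamma^{*(k)}_{j,l}=-\Omega^{(k)}_{jl}/\Omega^{(k)}_{jj}$, supported on $A_j^{(k)}$. Its error is Gaussian, is independent of the regressors, and has variance $\sigma^2=1/\Omega^{(k)}_{jj}\le\Sigma^{(k)}_{jj}$.

### 2.2 Joint Estimation with Hard Labels

Let $\mathbf X^{(k)}$ be the data matrix of population $k$, with centered columns. The GEL penalty is built from the increasing concave function

$$f(t)=\lambda^2\tau^{-1}(1-e^{-\tau t/\lambda}),\qquad w(t)=f'(t)=\lambda e^{-\tau t/\lambda},$$

where $\lambda,\tau>0$. For node $j$, write $\gamma_l=(\gamma_l^{(1)},\dots,\gamma_l^{(K)})$ for the $K$ coefficients of variable $l$. The Stage I objective is

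$$Q_j(\gamma)=L_j(\gamma)+\sum_{l\ne j}f(\|\gamma_l\|_1),\qquad L_j(\gamma)=\frac1{2n}\sum_{k=1}^K\big\|\mathbf X_j^{(k)}-\mathbf X_{-j}^{(k)}\gamma^{(k)}\big\|_2^2. \tag{1}$$

The objective with intercepts equals $Q_j$ plus a nonnegative term that vanishes at the least squares intercepts. A local minimizer of (1) therefore gives a local minimizer of that objective too. The nonzero coefficients in population $k$ define the graph $\widehat{\mathcal G}^{(k)}$. Our results hold whether an edge must be selected at one endpoint or at both.

Stage II runs the PC-stable algorithm (Colombo and Maathuis, 2014) in each population, starting from $\widehat{\mathcal G}^{(k)}$. Let $\mathcal N(j)$ be the current neighborhood of $j$. At level $s=0,1,\dots$, the algorithm considers each ordered adjacent pair $(j,l)$ and the sets $T\subseteq\mathcal N(j)\setminus\{l\}$ of size $s$. It accepts conditional independence when the sample partial correlation satisfies

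$$\sqrt{n_k-|T|-3}\;\operatorname{artanh}|\hat\rho^{(k)}_{jl|T}|\le\Phi^{-1}(1-\alpha/2). \tag{2}$$

Edges with an accepted test are deleted at the end of the level. The algorithm then stops if $|\mathcal N(j)\setminus\{l\}|\le s$ for all ordered adjacent pairs.

### 2.3 Reduction to Weighted Lasso Problems

Replacing $f$ by its tangents at $\gamma$ and dropping constants gives the convex function

$$M_\gamma(\beta)=L_j(\beta)+\sum_{l\ne j}w(\|\gamma_l\|_1)\,\|\beta_l\|_1.$$

This is a sum of $K$ separate weighted lasso objectives, one for each population.

**LEMMA 1:** *Let $B\subset\mathbb R^{K(p-1)}$ be nonempty and compact. Suppose that for every $\gamma\in B$, the function $M_\gamma$ has a minimizer $\beta(\gamma)$ in the interior of $B$. Then one of the points $\beta(\gamma)$ is a local minimizer of $Q_j$.*

Any support property shared by these lasso solutions thus holds for a local minimizer of (1). The lemma requires neither uniqueness nor continuity of $\beta(\gamma)$.

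## 3. Theoretical Properties

We begin with notation. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Norms over empty index sets are zero, and $\Gamma_{SS}^{-1}$ means the inverse of the submatrix $\Gamma_{SS}$. Put

$$H^{(k)}=\mathbf X^{(k)T}\mathbf X^{(k)}/n,\qquad \Gamma^{(k)}=EH^{(k)}=\frac{n_k-1}{n}\Sigma^{(k)}.$$

Let $q=\max_j|A_j|$, let $\delta$ be the smallest nonzero $|\gamma^{*(k)}_{j,l}|$, and choose any radius $r\in(0,\delta]$. The model and $\lambda,\tau,r$ may depend on $n$.

We suppress $j$ and $k$ when they are fixed, and write $A=A_j$. For $l\in A$, let $k_l\ge1$ be the number of graphs $\mathcal G^{(k)}$ containing the edge $j-l$, and set

$$m_l=\sum_k|\gamma^{*(k)}_{j,l}|,\qquad m_l^\pm=m_l\pm k_lr,\qquad \bar\lambda=\max_j\max_{l\in A_j}w(m_l^-).$$

Thus $\bar\lambda$ bounds the weight of an active group near the truth. With the constants $\pi$ and $\kappa$ introduced below, the allowance for sampling error is

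$$\eta_n=2\kappa\big(\nu_n+\varepsilon_n\sqrt q\,\bar\lambda\big),\qquad \nu_n=\sqrt{\frac{2\log(2Kp^3)}n},\qquad \varepsilon_n=15\sqrt{\frac{q+\log p}{\pi n}}.$$

The following conditions are imposed for all $j$ and $k$.

**(R1)** *Sample sizes.* $K$ is fixed, and $n_k-1\ge\pi n$ for a constant $\pi\in(0,1)$.

**(R2)** *Dimension and sparsity.* $q+\log p=o(n)$.

**(R3)** *Covariances.* For a constant $\kappa$, $\max_l\Sigma_{ll}\le\kappa$ and $\|\Gamma_{AA}^{-1}\|_2\le\kappa$.

**(R4)** *Signal strength.* $\bar\lambda\|\Gamma_{AA}^{-1}\|_\infty+\eta_n<r$.

**(R5)** *Penalty level.* $\bar\lambda\|\Gamma_{AA}^{-1}\Gamma_{Al}\|_1+\eta_n<\lambda$ for $l\notin A\cup\{j\}$.

**(R6)** *Irrepresentability.* Let $S=A_j^{(k)}$ and $z(t)=\big(w(t_i)\operatorname{sign}\gamma^{*(k)}_{j,i}\big)_{i\in S}$. For all $l\in A\setminus S$ and $t\in\prod_{i\in A}[m_i^-,m_i^+]$,

$$|\Gamma_{lS}\Gamma_{SS}^{-1}z(t)|+\eta_n\le w(t_l).$$

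**(R7)** *Partial correlations.* There are constants $c\in(0,1]$ and $d\in(0,1/2)$ such that $q+\log p=o(n^{1-2d})$, and $|\rho^{(k)}_{jl|T}|\ge cn^{-d}$ whenever $j,l$ are adjacent in $\mathcal D^{(k)}$ and $T\subseteq A_j\setminus\{l\}$.

**THEOREM 1 (Stage I Consistency):** *For all large $n$, the following statements hold with probability at least $1-(2K+1)/p$.*

*(i) Under (R1)–(R5), there are local minimizers $\hat\gamma_1,\dots,\hat\gamma_p$ of $Q_1,\dots,Q_p$ such that $\mathcal G^{(k)}\subseteq\widehat{\mathcal G}^{(k)}\subseteq\mathcal G^\cup$ for every $k$. In particular, $\bigcup_k\widehat{\mathcal G}^{(k)}=\mathcal G^\cup$.*

*(ii) Under (R1)–(R6), there are local minimizers such that $\widehat{\mathcal G}^{(k)}=\mathcal G^{(k)}$ for every $k$.*

*In both cases, $\max_j\|\hat\gamma_j-\gamma_j^*\|_\infty<r$.*

Part (i) is group-union selection consistency, as Liu et al. (2019) explain it after their theorem, and part (ii) is exact recovery. The conditions for part (i) are mild. By (R3) and the Cauchy–Schwarz inequality, the norms in (R4) and (R5) are at most $\kappa\sqrt q$. Taking $r=\delta/2$, both conditions therefore hold for large $n$ if

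$$\sqrt{(\log p)/n}+\sqrt q\,\lambda e^{-\tau\delta/(2\lambda)}=o\{\min(\delta,\lambda)\}.$$

For sufficiently large $\tau$, this asks only that $\delta$ and $\lambda$ dominate $\sqrt{(\log p)/n}$.

Condition (R6) is the signed irrepresentability condition for the GEL weights. Its right side decreases as the group norm grows, which agrees with the remark of Liu et al. (2019) that widely shared edges are harder to exclude.

An inequality of this form is also necessary. Suppose a local minimizer within $r$ of the truth has the exact support, and let $t$ be its vector of group norms. Its first-order conditions and Lemma 2 below give $|\Gamma_{lS}\Gamma_{SS}^{-1}z(t)|-\eta_n\le w(t_l)$ on the event of that lemma. Condition (R6) differs from this only in the sign of $\eta_n$ and in being required throughout the box.

The conditions can instead be placed on the observed design. Define (R4′)–(R6′) by replacing $\Gamma$ with $H$, and by replacing $\eta_n$ with $\sigma\nu_n\|H_{AA}^{-1}\|_2^{1/2}$ in (R4) and with $\sigma\nu_nH_{ll}^{1/2}$ in (R5) and (R6).

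**PROPOSITION 1:** *Assume only that $q<\min_kn_k$. Outside an event of probability at most $1/p$, conditions (R4′)–(R5′) imply the conclusion of Theorem 1(i), and (R4′)–(R6′) imply that of Theorem 1(ii).*

For one population with standardized variables, take $r=\delta/2$. Assumptions (A1)–(A5) in the arXiv version of Ha et al. (2016) then make both terms in (R4′) of order $o(\delta)$. They also bound the two terms in (R5′) by a fixed fraction of $\lambda$ and by $o(\lambda)$, respectively, while (R6′) is empty. So the PenPC assumptions imply (R4′)–(R6′), without any use of their curvature assumption.

**THEOREM 2 (Stage II Consistency):** *Assume (R1) and (R7), and take $\alpha=2\{1-\Phi(c\sqrt\pi\,n^{1/2-d}/4)\}\to0$. There is a constant $C>0$ such that the following holds with probability $1-O\{\exp(-Cn^{1-2d})\}$. For every $k$ and every initial graph between $\mathcal G^{(k)}$ and $\mathcal G^\cup$, the PC-stable algorithm returns the skeleton of $\mathcal D^{(k)}$.*

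The two extreme initial graphs are the cases treated by Liu et al. (2019). The proof follows the plan of Kalisch and Bühlmann (2007), with one covariance bound in place of their analysis of the density of a sample correlation. No upper bound on the partial correlations is needed. The lower bound is needed only for adjacent pairs, as in the adjacency faithfulness of Ramsey et al. (2006).

Theorem 2 holds for all these initial graphs simultaneously, so it applies to the data-dependent graphs of Theorem 1(i). Hence, under (R1)–(R5) and (R7), the two stages recover all skeletons with probability tending to one as $n,p\to\infty$.

## 4. Conclusion

Selection consistency for the GEL penalty follows from that of a weighted lasso, taken uniformly over a range of weights. The argument uses only that $f$ is concave with a positive continuous derivative on $[0,\infty)$, so it covers other penalties of the form $\sum_lf(\|\gamma_l\|_1)$. Like the original theorem, it shows that a suitable local minimizer exists and does not say which one an algorithm will find. We have not treated the soft-label variant of MPenPC.

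## Supplementary Material

### S.1 Proof of Lemma 1

Let $\gamma$ minimize the continuous function $Q_j$ over $B$, and put $\beta=\beta(\gamma)$. Since $f$ lies below its tangents,

$$Q_j(\beta)-Q_j(\gamma)\le M_\gamma(\beta)-M_\gamma(\gamma)\le0.$$

So $\beta$ also minimizes $Q_j$ over $B$. As an interior point of $B$, it is a local minimizer. ∎

### S.2 Sampling Error

We use one standard random matrix bound (Davidson and Szarek, 2001, Theorem II.13). Let $G$ be an $m\times s$ matrix of independent standard Gaussians, with $s\le m$. For $x\ge0$, with probability at least $1-2e^{-x^2/2}$, all singular values of $G$ lie within $\sqrt s+x$ of $\sqrt m$.

For a set $U$ of $s$ variables, $\Gamma_{UU}^{-1/2}H_{UU}\Gamma_{UU}^{-1/2}$ is distributed as $G^TG/m$ with $m=n_k-1$. Suppose $0<\varepsilon\le1$ and $s\le\pi n\varepsilon^2/36$, and take $x=\varepsilon\sqrt m/6$. The bound places the singular values of $G/\sqrt m$ within $\varepsilon/3$ of one, and their squares within $\varepsilon$ of one. Thus, under (R1), with probability at least $1-2e^{-\pi n\varepsilon^2/72}$,

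$$|v^T(H-\Gamma)u|\le\varepsilon\,(v^T\Gamma v)^{1/2}(u^T\Gamma u)^{1/2}\quad\text{for all }u,v\text{ supported on }U. \tag{3}$$

For fixed $j,k$, write $y=\mathbf X_j^{(k)}$, $X=\mathbf X_{-j}^{(k)}$ and $b^*=\gamma_j^{*(k)}$. For a coefficient vector $b$, put $g=g(b)=X^T(y-Xb)/n$.

**LEMMA 2:** *Assume (R1)–(R3). For large $n$, with probability at least $1-(2K+1)/p$, the following holds for all $j,k$ and $S\in\{A_j,A_j^{(k)}\}$. Every $b$ supported on $S$ with $\|g_S\|_\infty\le\bar\lambda$ satisfies*

$$\|b_S-b_S^*+\Gamma_{SS}^{-1}g_S\|_\infty\le\eta_n,\qquad |g_l-\Gamma_{lS}\Gamma_{SS}^{-1}g_S|\le\eta_n\quad(l\notin S\cup\{j\}). \tag{4}$$

*Proof.* Let $\zeta\sim N(0,\sigma^2I)$ be the vector of regression errors, which is independent of $X$. The columns of $X$ are centered and $b^*$ is supported on $S$, so $g=X^T\{\zeta-X_S(b_S-b_S^*)\}/n$. Since $|S|<n_k$, the matrix $H_{SS}$ is almost surely invertible. Solving for $b_S$ gives

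$$b_S-b_S^*+H_{SS}^{-1}g_S=\xi_S,\qquad g_l-H_{lS}H_{SS}^{-1}g_S=\xi_l\quad(l\notin S\cup\{j\}). \tag{5}$$

Here $\xi_S=H_{SS}^{-1}X_S^T\zeta/n$ and $\xi_l=X_l^T(I-P_S)\zeta/n$, where $P_S$ projects onto the columns of $X_S$. These variables do not depend on $b$, and given $X$ they are centered Gaussians. There are at most $2Kp^2$ of them over all $j,k,S$. The Gaussian tail bound $\Pr(|Z|>x)\le e^{-x^2/2}$ shows that, outside an event of probability at most $1/p$,

$$\|\xi_S\|_\infty\le\sigma\nu_n\|H_{SS}^{-1}\|_2^{1/2},\qquad |\xi_l|\le\sigma\nu_nH_{ll}^{1/2}\quad(l\notin S\cup\{j\}). \tag{6}$$

Apply (3) with $\varepsilon=\varepsilon_n\le1/2$ to all sets $A_j\cup\{l\}$ in all populations. The failure probability is at most $2Kp^2p^{-3}=2K/p$. Otherwise $\|H_{SS}^{-1}\|_2\le2\kappa$ and $H_{ll}\le2\kappa$, so both bounds in (6) are at most $2\kappa\nu_n$.

It remains to replace $H$ by $\Gamma$ in (5). Extend vectors on $S$ by zeros, and put $u=H_{SS}^{-1}g_S$. Then $u^T\Gamma u\le2u^THu\le4\kappa q\bar\lambda^2$. The replacement changes coordinate $l$ of (5) by $v^T(H-\Gamma)u$, where, with $e_l$ the $l$th unit vector,

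$$v=\Gamma_{SS}^{-1}e_l\quad(l\in S),\qquad v=e_l-\Gamma_{SS}^{-1}\Gamma_{Sl}\quad(l\notin S).$$

In the first case $v^T\Gamma v=(\Gamma_{SS}^{-1})_{ll}\le\kappa$, and in the second $v^T\Gamma v\le\Gamma_{ll}\le\kappa$. By (3), the change is at most $2\kappa\varepsilon_n\sqrt q\,\bar\lambda$ in absolute value. This proves (4). ∎

### S.3 Proofs of Theorem 1 and Proposition 1

Work on the event of Lemma 2 and fix $j$. Since $w(0)=\lambda$, we can choose $h>0$ so that (R5) holds for all $k$ with $w(h)$ in place of $\lambda$. Let $B=\{\gamma:\|\gamma_l\|_1\in I_l\text{ for all }l\ne j\}$, where

$$I_l=\begin{cases}[m_l^-,\ m_l+Kr], & l\in A,\text{ in part (i)},\\ [m_l^-,\ m_l^+], & l\in A,\text{ in part (ii)},\\ [-h,\ h], & l\notin A.\end{cases}$$

This set is compact and contains $\gamma_j^*$. Take any $\gamma\in B$, and write $t_l=\|\gamma_l\|_1$ and $w_l=w(t_l)$. Then $w_l\le\bar\lambda$ on $A$ and $w_l\ge w(h)$ off $A$.

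Population $k$ contributes $\|y-Xb\|_2^2/(2n)+\sum_lw_l|b_l|$ to $M_\gamma$. A vector $b$ minimizes this convex function if and only if

$$|g_l|\le w_l\quad\text{and}\quad g_lb_l=w_l|b_l|\qquad\text{for all }l\ne j. \tag{7}$$

By (4) with $S=A$, together with (R4) and (R5), every $b$ supported on $A$ with $\|g_A\|_\infty\le\bar\lambda$ satisfies

$$\|b-b^*\|_\infty<r\qquad\text{and}\qquad |g_l|<w_l\quad(l\notin A). \tag{8}$$

Such a vector satisfies (7) off $A$. Since $r\le\delta$, it also has the signs of $b^*$ on $A_j^{(k)}$.

*Part (i).* Let $b$ minimize the weighted lasso objective among vectors supported on $A$. Then (7) holds on $A$, so (8) applies and (7) holds everywhere. The support of $b$ lies between $A_j^{(k)}$ and $A$.

*Part (ii).* Let $S=A_j^{(k)}$, and let $b$ be the vector supported on $S$ that solves the nonsingular linear system $g_S=z(t)$. By (4) and (R6), $|g_l|\le w_l$ on $A\setminus S$, so (8) applies again. The signs of $b_S$ are therefore those of $z(t)$, and (7) holds everywhere. The support of $b$ is exactly $A_j^{(k)}$.

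In either part, the $K$ vectors $b$ form a minimizer $\beta(\gamma)$ of $M_\gamma$. By (8) and the supports just found, each of its group norms lies in the interior of $I_l$. Hence $\beta(\gamma)$ is interior to $B$, and Lemma 1 gives a local minimizer of $Q_j$ with these supports and with error less than $r$. This holds for all $j$ on the same event, which proves Theorem 1.

For Proposition 1, repeat the argument with (5) and (6) in place of (4). They hold outside an event of probability at most $1/p$ and do not use (R1)–(R3). ∎

### S.4 Proof of Theorem 2

Put $c_n=cn^{-d}$ and $\varepsilon=c_n\sqrt\pi/8$, so that the threshold in (2) is $2\varepsilon\sqrt n$. Apply (3) to the sets $A_j\cup\{j\}$ in all populations. By (R7), the size restriction holds for large $n$, and the failure probability is at most

$$2Kp\,e^{-\pi n\varepsilon^2/72}=O\{\exp(-Cn^{1-2d})\}.$$

The rest of the proof is deterministic. Any test made from an initial graph inside $\mathcal G^\cup$ has $l\in A_j$ and $T\subseteq A_j\setminus\{l\}$. Restrict $\Gamma$ and $H$ to $\{j,l\}\cup T$, and let $R$ and $\hat R$ be the $2\times2$ Schur complements of their $T$ blocks. A Schur complement is obtained by minimizing a quadratic form over the coordinates in $T$. Therefore (3) gives

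$$(1-\varepsilon)R\preceq\hat R\preceq(1+\varepsilon)R.$$

Rescale $X_j$ and $X_l$ so that $R$ has unit diagonal. Its off-diagonal entry is then $\rho=\rho^{(k)}_{jl|T}$, and every entry of $\hat R-R$ is at most $\varepsilon$ in absolute value. Consequently,

$$\rho=0\ \Longrightarrow\ \operatorname{artanh}|\hat\rho|\le\operatorname{artanh}\frac{\varepsilon}{1-\varepsilon}=-\tfrac12\log(1-2\varepsilon)\le2\varepsilon,$$

$$|\rho|\ge c_n\ \Longrightarrow\ \operatorname{artanh}|\hat\rho|\ge\frac{c_n-\varepsilon}{1+\varepsilon}>\frac{c_n}2.$$

For large $n$ we have $\pi n/4\le n_k-|T|-3\le n$. So (2) accepts in the first case and rejects in the second.

If $j$ and $l$ are adjacent in $\mathcal D^{(k)}$, then $l\in A_j^{(k)}$. Otherwise $T=A_j^{(k)}$ would give $\rho=0$, contrary to (R7). Every skeleton edge is thus present initially, and by (R7) no test deletes it.

Now let $j-l$ be an initial edge outside the skeleton, with $j$ later than $l$ in a topological order. The structural equations give $X_j\perp X_l\mid X_{\mathrm{pa}_j}$. Since no skeleton edge is deleted, $\mathrm{pa}_j\subseteq\mathcal N(j)\setminus\{l\}$ throughout. While $j-l$ remains, the algorithm cannot stop before level $|\mathrm{pa}_j|$, and at that level the test with $T=\mathrm{pa}_j$ accepts. The edge is therefore deleted, and the output is the skeleton. ∎

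## REFERENCES

- Breheny P (2015). The group exponential lasso for bi-level variable selection. *Biometrics* 71, 731–740.
- Colombo D and Maathuis MH (2014). Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research* 15, 3741–3782.
- Davidson KR and Szarek SJ (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 317–366. North-Holland.
- Fan J and Lv J (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory* 57, 5467–5484.
- Fan J, Xue L, and Zou H (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* 42, 819–849.
- Ha MJ, Sun W, and Xie J (2016). PenPC: A two-step approach to estimate the skeletons of high-dimensional directed acyclic graphs. *Biometrics* 72, 146–155. arXiv:1405.1603.
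- Hunter DR and Lange K (2004). A tutorial on MM algorithms. *The American Statistician* 58, 30–37.
- Kalisch M and Bühlmann P (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research* 8, 613–636.
- Liu J, Sun W, and Liu Y (2019). Joint skeleton estimation of multiple directed acyclic graphs for heterogeneous population. *Biometrics* 75, 36–47.
- Loh P-L and Wainwright MJ (2017). Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics* 45, 2455–2482.
- Meinshausen N and Bühlmann P (2006). High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics* 34, 1436–1462.
- Ramsey J, Zhang J, and Spirtes P (2006). Adjacency-faithfulness and conservative causal inference. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*, 401–408.
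- Wainwright MJ (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.
- Zhang C-H and Zhang T (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* 27, 576–593.
- Zhao P and Yu B (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2541–2563.
- Zou H and Li R (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics* 36, 1509–1533.
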